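# Optimal Encoders of an MDS Code under Bounded Distance Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information-symbol and information-bit error rates of a code depend on the encoder. In this paper, we find their minimum for every linear MDS code of dimension $k\ge2$, used with equiprobable messages on a $q$-ary symmetric channel of any error probability below $1-1/q$. We assume a bounded distance decoder whose uncorrected words are mapped into the code by an additive projection, for instance by re-encoding an information set. Then no encoder, linear or not, improves on the systematic one. This holds separately for false negatives, wrong corrections and detected errors. If $k,q\ge3$, the systematic encoders are, up to relabeling of symbols, the only minimizers of the symbol error rate. We also prove that the undetected information error rate of every encoder increases with the noise, and we give a lower bound valid for arbitrary decoders.

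## I. Introduction

The word error rate of a block code does not depend on how the messages are assigned to the codewords. The proportion of wrong symbols in the recovered message, the information-symbol error rate (iSER), does depend on it, and so does the information-bit error rate (iBER). For maximum distance separable (MDS) codes, these rates were studied by El-Khamy and McEliece [1] and by Lobillo, Navarro and Gómez-Torrecillas [2]. The latter consider a bounded distance decoder that reproduces the received word when it cannot correct it. In their terminology, information errors have three disjoint sources:

1. A false negative (FN): the received word is a codeword other than the one sent.
2. A wrong correction (WC): the decoder changes some symbols and reaches a wrong codeword.
3. A pure error detection (PED): the decoder finds no codeword, and the message read from the received word is wrong. If that message is right, the event is a false positive.

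Both papers take the encoder to be systematic. Every MDS code has such an encoder, but a code of dimension $k$ has $(q^k)!$ encoders in all. We ask whether any of them does better, at some noise level, on any of these three counts.

For general linear codes, one may. Dunning and Robbins [3] and Dunning [4] showed how to select an optimal generator matrix. Kiely, Coffey and Bell [5] showed that, for binary codes, a systematic matrix is optimal on very noisy channels but need not be on very quiet ones. Fossorier, Lin and Rhee [6] obtained the optimality of systematic encoding from an analysis of randomly generated binary codes, and this is the support quoted in [1]. The recent papers [7], [8] give further cases, for a minimum distance criterion, where systematic encoding is not optimal. We know of no earlier result that identifies the best encoder of an arbitrary MDS code at all noise levels, even among linear encoders.

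In this paper we prove that, in the model described below, the systematic encoder minimizes each of the three contributions, for every information symbol and bit, among all encoders (Theorem 13). We also obtain an exact formula for the FN and WC contributions of any encoder. It implies that both increase with the noise. For systematic encoders, this monotonicity was observed numerically in [2]. For undetected word errors, it is the theorem of Kasami and Lin [9].

For decoders other than bounded distance ones, our results are partial (Theorem 17). We do not know whether a systematic encoder remains optimal at every noise level when each symbol is decoded optimally.

Throughout, $\mathcal C$ is a linear $[n,k]$ MDS code over $\mathbb F_q$ with $2\le k<n$. We write
$$r=n-k,\qquad d=r+1,\qquad Q=q-1.$$
The decoding radius $t$ is any integer with $0\le t\le r/2$. A uniformly random codeword $X$ is sent and $Y=X+e$ is received. The channel is memoryless and $q$-ary symmetric, with symbol error probability $0<\varepsilon<Q/q$. This is the averaged channel of [2]; we make no claim about a channel that flips the bits of a symbol independently. Put
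$$p=\varepsilon/Q,\qquad \rho=1-qp\in(0,1).$$
Equivalently, the channel *keeps* each symbol with probability $\rho$ and otherwise replaces it by a uniform element of $\mathbb F_q$.

An *encoder* is any bijection $E:\mathbb F_q^k\to\mathcal C$. Its *information symbols* are the $k$ components $f:\mathcal C\to\mathbb F_q$ of $E^{-1}$. If $q=2^b$, any binary labeling of $\mathbb F_q$ splits each of them into $b$ *information bits*. All these functions are *balanced*: they take each of their values equally often.

A *projection* is an additive map $\pi:\mathbb F_q^n\to\mathcal C$ that fixes every codeword. Let $\hat X$ be the codeword within distance $t$ of $Y$ if there is one, and let $\hat X=\pi(Y)$ otherwise. The recovered message is $E^{-1}(\hat X)$. For a linear encoder, this covers multiplying the output of the reproducing decoder by any right inverse of the generator matrix.

In the *systematic scheme*, which is that of [2], the message consists of the first $k$ coordinates, and the projection $\pi_0$ keeps them and recomputes the redundancy. For any scheme and any function $f$ on $\mathcal C$, we split
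$$\Pr[f(\hat X)\ne f(X)]=P_{\rm FN}(f)+P_{\rm WC}(f)+P_{\rm PED}(f,\pi)$$
according to the three cases above. The iSER and the iBER are the averages of this probability over the information symbols and bits, respectively.

In Section II we count the pairs of codewords that agree on some coordinates and carry different information. Section III deduces the results on FN and WC. Section IV treats PED and completes the main theorem. Section V concerns arbitrary decoders. The Appendices contain the standard facts that we use and the proof of a counting inequality.

## II. Counting pairs of codewords

For a set $T$ of coordinates and a function $\varphi:\mathcal C\to\mathbb R$, let $\varphi_T=\mathbb E[\varphi(X)\mid X_T]$. Norms and inner products refer to the uniform distribution on $\mathcal C$. Let $\sigma_j(\varphi)$ be the average of $\|\varphi-\varphi_T\|^2$ over the sets $T$ of size $j$. This sequence is non-increasing, starts at $\sigma_0(\varphi)=\operatorname{Var}\varphi$, and vanishes for $j\ge k$.

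The next lemma is a special case of the local-to-global principle for variances; see [10], [11]. We include a direct proof, which also gives the case of equality.

**Lemma 1.** *The quotient $\sigma_j(\varphi)/(n-j)$ is non-decreasing for $0\le j\le k-1$. It is constant if $\varphi$ depends on one coordinate. If its values at $j=0$ and $j=1$ agree, then*
$$\varphi-\mathbb E\varphi=\sum_{i=1}^n(\varphi_{\{i\}}-\mathbb E\varphi).\tag{1}$$

*Proof.* Let $|T|=j\le k-2$. For $i\notin T$, let $H_i$ be the space of functions of $X_{T\cup\{i\}}$ whose conditional mean given $X_T$ is zero. Any $k$ coordinates of $X$ are independent, so the spaces $H_i$ are pairwise orthogonal. The orthogonal projection of $\varphi-\varphi_T$ on $H_i$ is $\varphi_{T\cup\{i\}}-\varphi_T$. Bessel's inequality gives
$$\sum_{i\notin T}\left(\|\varphi-\varphi_T\|^2-\|\varphi-\varphi_{T\cup\{i\}}\|^2\right)\le\|\varphi-\varphi_T\|^2 .$$
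Averaging over $T$, we get $(n-j)(\sigma_j-\sigma_{j+1})\le\sigma_j$, which is the first claim. Equality for $T=\emptyset$ means that (1) holds.

Finally, let $\varphi$ depend only on coordinate $i$, and let $|T|=j\le k-1$. Then $\varphi_T=\varphi$ if $i\in T$, and $\varphi_T=\mathbb E\varphi$ otherwise. Hence $\sigma_j=(1-j/n)\sigma_0$. ∎

Now let $f$ be any function on $\mathcal C$. For $j\le k$, there are $\binom nj q^{2k-j}$ triples $(T,c,c')$ with $|T|=j$, $c,c'\in\mathcal C$ and $c_T=c'_T$. We denote by $\delta_j(f)$ the proportion of them for which $f(c)\ne f(c')$. If $f$ is balanced with $\nu$ values, then $\delta_0(f)=1-1/\nu$.

**Proposition 2.** *We have $\delta_0(f)\ge\dots\ge\delta_k(f)=0$, and $\delta_j(f)/(n-j)$ is non-decreasing for $0\le j\le k-1$. In particular,*
$$\delta_j(f)\ge\Big(1-\frac jn\Big)\delta_0(f)\qquad(0\le j\le k-1),\tag{2}$$
*with equality if $f$ depends on one coordinate.*

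*Proof.* Given $X_T$, let $\alpha_a$ be the conditional probability that $f(X)=a$. Two independent codewords with this restriction to $T$ give different values of $f$ with probability $\sum_a\alpha_a(1-\alpha_a)$. Thus $\delta_j(f)=\sum_a\sigma_j(1_{f=a})$, and Lemma 1 applies. ∎

*Remark 3.* Let $\ell$ be a non-zero linear form on $\mathcal C$. Say that $T$ *hides* $\ell$ if some codeword $c$ with $c_T=0$ has $\ell(c)\neq0$. In that case $\ell(X)$ is uniform given $X_T$; otherwise it is determined by $X_T$. If $\theta_j(\ell)$ is the proportion of $j$-sets that hide $\ell$, then $\delta_j(\ell)=(Q/q)\theta_j(\ell)$. So (2) becomes
$$\theta_j(\ell)\ge1-j/n\qquad(0\le j\le k-1).$$

**Proposition 4.** *Let $k\ge3$ and $q\ge3$, and let $f$ be an information symbol for which (2) is an equality at $j=1$. Then $f$ is a coordinate followed by a permutation of $\mathbb F_q$.*

*Proof.* Each indicator $\varphi=1_{f=a}$ must satisfy (1). Since $\varphi$ is not constant, there is an $i$ for which $\alpha(x)=\Pr[f(X)=a\mid X_i=x]$ is not constant. Given $X_i=x$, the other coordinates are uniform and pairwise independent. Computing the conditional variance of $\varphi$ from (1), we obtain
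$$\alpha(x)(1-\alpha(x))=\sum_{l\ne i}\operatorname{Var}\varphi_{\{l\}}.$$
The right side does not depend on $x$. Hence $\alpha$ takes exactly two values, $\alpha_0<1/2$ and $1-\alpha_0$. As $f$ is balanced,
$$1=\sum_x\alpha(x)\ge1-\alpha_0+Q\alpha_0,$$
so $\alpha_0=0$. Therefore $f^{-1}(a)=\{c:c_i=x\}$ for some $x$. Two sets of this form with different indices $i$ intersect, so $i$ is the same for all $a$. ∎

## III. Undetected errors

We now express the FN and WC contributions in terms of the numbers $\delta_j(f)$. Writing $[x^s]$ for the coefficient of $x^s$, put
$$h_{s,j}=[x^s]\,(1-x)^j\big(p+(1-p)x\big)^{n-j}.$$
These are values of Krawtchouk polynomials, which change sign in general. The bound on the dimension of an MDS code keeps them positive in the range that we need.

**Lemma 5.** *If $0\le s\le t$ and $0\le j\le k$, then $h_{s,j}>0$.*

*Proof.* The case $s=0$ is clear. If $s\ge1$, then $r\ge2$, so $k\le Q$ by Lemma 18. With $\gamma=(1-p)/p\ge Q$,
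$$h_{s,j}=p^{n-j}\sum_{i=0}^{\min(j,s)}(-1)^i\binom ji\binom{n-j}{s-i}\gamma^{s-i}.$$
The ratio of the absolute values of the terms $i+1$ and $i$ is
$$\frac{j-i}{(i+1)\gamma}\cdot\frac{s-i}{n-j-s+i+1}\le\frac s{s+1},$$
because $j\le\gamma$ and $n-j\ge2s$. The sum is alternating with strictly decreasing terms, so it is positive. ∎

For $0\le s\le t$, let $U_s(f)$ be the probability that $Y$ is at distance exactly $s$ from a codeword $c'$ with $f(c')\ne f(X)$. Thus $P_{\rm FN}=U_0$ and $P_{\rm WC}=U_1+\dots+U_t$.

**Theorem 6.** *For every function $f$ on $\mathcal C$ and $0\le s\le t$,*
$$U_s(f)=\sum_{j=0}^{k-1}\binom nj q^{k-j}\rho^j\,h_{s,j}\,\delta_j(f).\tag{3}$$
*Consequently, if $f$ and $f_0$ are balanced with the same number of values and $f_0$ depends on one coordinate, then $U_s(f)\ge U_s(f_0)$. Equality holds if and only if (2) is an equality for all $j\le k-1$.*

*Proof.* Let $c\ne c'$ be codewords, and let $Z$ be the set where they agree, so that $|Z|\le k-1$. Put $L=p+(1-p)x$ and note that $1-\varepsilon+\varepsilon x=L+\rho(1-x)$. When $c$ is sent, the distance from $Y$ to $c'$ has generating function
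$$(1-\varepsilon+\varepsilon x)^{|Z|}L^{n-|Z|}=\sum_{T\subseteq Z}\rho^{|T|}(1-x)^{|T|}L^{n-|T|}.$$
The balls of radius $t$ around the codewords are disjoint. Therefore
$$U_s(f)=q^{-k}\sum_{f(c)\ne f(c')}\ \sum_{T:\,c_T=c'_T}\rho^{|T|}h_{s,|T|},$$
and this is (3). The remaining claims follow from Proposition 2 and Lemma 5. ∎

For $s=0$ and linear $f$, formula (3) is a dual form of the known fact that the weight distribution of a coset of an MDS code is determined by its lowest terms; see [12]. The formula also shows how bad an information symbol can be.

**Corollary 7.** *Every information symbol $f$ satisfies*
$$U_s(f)\le\frac Qq\sum_{j=0}^{k-1}\binom nj q^{k-j}\rho^jh_{s,j},$$
*with equality if and only if $\{(c,f(c)):c\in\mathcal C\}$ is an MDS code, not necessarily linear. As $\varepsilon\to0$, the ratio of this bound to the value for a coordinate tends to $n/d$.*

*Proof.* We have $\delta_j(f)\le Q/q$. Equality for all $j\le k-1$ means that $f$ takes $q$ distinct values on the $q$ codewords having any $k-1$ prescribed symbols. This says that the lengthened code has minimum distance $d+1$. As $\varepsilon\to0$, we have $h_{s,j}\sim\binom{n-j}sp^{n-j-s}$. So the term $j=k-1$ dominates, and there $1-j/n=d/n$. ∎

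For example, encode a Reed–Solomon code by evaluating the message polynomial at $n$ points of $\mathbb F_q$. Then the coefficient of degree $k-1$ attains the upper bound.

**Corollary 8.** *For every non-constant $f$ and $0\le s\le t$, the probability $U_s(f)$ is strictly increasing in $\varepsilon$ on $(0,Q/q)$.*

*Proof.* Let $\alpha=\rho(1-x)$ and $\beta=qL=1+Qx-\alpha$, and set $\delta_j=0$ for $j\ge k$. Then (3) reads
$$U_s(f)=q^{-r}[x^s]\sum_{j=0}^n\binom nj\delta_j\,\alpha^j\beta^{n-j}.$$
Since $\partial_\rho\alpha=1-x=-\partial_\rho\beta$, we get
$$\frac{dU_s(f)}{d\rho}=-n\sum_{j=0}^{k-1}\binom{n-1}jq^{k-1-j}\rho^j\,h_{s,j+1}\,(\delta_j-\delta_{j+1}).$$
This is negative by Proposition 2 and Lemma 5, and $\rho$ decreases as $\varepsilon$ grows. ∎

Taking $f$ to be the identity recovers the monotonicity proved in [9]. Taking $f$ to be an information bit gives the property observed in [2], for the exact probabilities and for every encoder.

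*Remark 9.* The MDS hypothesis cannot be dropped from the comparison in Theorem 6. Consider the ternary $[20,5]$ code whose coordinates are $x_a\pm x_b$, for $1\le a<b\le5$. A message $x$ of weight $i$ gives a codeword of weight $2i(5-i)+\binom i2$, which equals $8,13,15,14,10$ for $i=1,\dots,5$. Each message symbol $x_a$ is non-zero on two codewords of minimum weight, and each coordinate on four. As $\varepsilon\to0$, any systematic encoder has asymptotically twice the FN contribution of this non-systematic one.

## IV. Detected errors

Let $F$ be the set of words at distance greater than $t$ from $\mathcal C$. It is invariant under translation by codewords and under multiplication by non-zero scalars. The words outside $F$ will be called *decodable*. We first study
$$N(u)=\Pr[e\in F,\ u\cdot e\ne0],\qquad u\in\mathbb F_q^n.$$

Let $T$ be the set of positions kept by the channel and $M$ its complement, and write $j=|T|$ and $m=n-j$. Given $M$, the error $e$ is uniform in the space $W_M$ of words supported in $M$. We denote by $N_j(u)$ the above probability conditioned on $|T|=j$.

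Put $V_m(t)=\sum_{i\le t}\binom miQ^i$. If $m\le r$, a codeword is determined by its restriction to $T$. Hence the number of decodable words in $W_M$ is
$$D_m=\sum_{i=0}^tA_i(\mathcal C_T)\,V_m(t-i),\tag{4}$$
where $A_i(\mathcal C_T)$ counts the words of weight $i$ in the punctured code $\mathcal C_T$. This is an $[n-m,k]$ MDS code, so $D_m$ depends on $M$ only through $m$.

**Lemma 10.** *Let $r\ge3$ and $1\le t<m\le r$. With $j=n-m$ and $V=V_{m-1}(t-1)$,*
$$\frac mj(D_{m-1}-V)+(D_m-V)\le Qq^{m-1}.\tag{5}$$

We postpone the proof to Appendix B. Let $\mathbf 1_i$ denote the $i$-th unit vector.

**Proposition 11.** *The number $N_*=N(\mathbf 1_i)$ does not depend on $i$, and $N(u)\ge N_*$ for every $u\notin\mathcal C^\perp$.*

*Proof.* We prove both statements for each $N_j$. There are four cases.

*a) $j<k$.* Here $W_M+\mathcal C=\mathbb F_q^n$, so $\Pr[e\in F\mid M]$ equals $\phi=|F|/q^n$ for every $M$. Let $\ell(c)=u\cdot c$, a non-zero form on $\mathcal C$. If $T$ hides $\ell$, choose $c\in\mathcal C\cap W_M$ with $u\cdot c\ne0$. Adding multiples of $c$ preserves $F\cap W_M$, so $u\cdot e$ is uniform on this set. By Remark 3,
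$$N_j(u)\ge\frac Qq\,\phi\,\theta_j(\ell)\ge\frac Qq\,\phi\,\frac mn.$$
For $u=\mathbf 1_i$ both inequalities are equalities, since $e_i=0$ when $i\in T$.

*b) $j\ge k$, and $m\le t$ or $t=0$.* If $m\le t$, then $N_j=0$. If $t=0$, then $F\cap W_M=W_M\setminus\{0\}$. So $N_j(u)$ is $Q/q$ times the probability that $M$ meets the support of $u$, and this is least for weight one.

*c) $t=1$ and $m=r=2$.* Consider a coset $y+\mathcal C$ contained in $F$. The hyperplane $\mathcal C+\mathbb F_qy$ has no word of weight one. It is therefore $v^\perp$ for some $v\in\mathcal C^\perp$ with no zero coordinate.

For each $M=\{a,b\}$, the coset has exactly one word $e$ in $W_M$, and it is a non-zero multiple of $v_b\mathbf 1_a-v_a\mathbf 1_b$. Thus $u\cdot e\ne0$ if and only if $u_a/v_a\ne u_b/v_b$. Since $u\notin\mathcal C^\perp$, the $n$ ratios are not all equal, so at least $n-1$ pairs satisfy this condition. For $u=\mathbf 1_i$, exactly $n-1$ do. Summing over the cosets gives the claim.

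*d) $r\ge3$ and $1\le t<m\le r$.* We count the words $e\in F\cap W_M$ with $u\cdot e\ne0$. If $M$ meets the support of $u$ in exactly one position, their number is
$$\Gamma=(q^m-D_m)-(q^{m-1}-D_{m-1}).$$
In particular, $q^mN_j(\mathbf 1_i)=m\Gamma/n$.

Suppose that $M$ meets the support in two or more positions, and let $i$ be one of them. Every word of weight at most $t-1$ on $M\setminus\{i\}$ extends to a solution of $u\cdot e=0$ in $W_M$ of weight at most $t$. So at least $V$ of the $q^{m-1}$ solutions lie outside $F$, and our count is at least
$$\Gamma'=(q^m-D_m)-(q^{m-1}-V).$$
Lemma 10 states that $m(\Gamma-\Gamma')\le j\Gamma'$, that is, $\Gamma'\ge m\Gamma/n$.

Let $P_0$ and $P_1$ be the probabilities that $M$ meets the support of $u$ in no position and in exactly one. We have shown that
$$q^mN_j(u)\ge\Gamma P_1+\frac{m\Gamma}n(1-P_0-P_1)=\frac\Gamma n\,(m+jP_1-mP_0).$$
Let $w\ge1$ be the weight of $u$. Either $P_0=0$, or $w\le j$ and $P_1/P_0=wm/(j-w+1)\ge m/j$. In both cases $jP_1\ge mP_0$, which finishes the proof. ∎

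We pass from linear forms to arbitrary functions by Fourier analysis on $\mathcal C$. This tool was applied to the choice of encoders, under a mean-square criterion, in [13].

**Proposition 12.** *For every function $f$ on $\mathcal C$ and every projection $\pi$,*
$$P_{\rm PED}(f,\pi)\ge\frac qQ\,N_*\,\delta_0(f).\tag{6}$$
*Equality holds if $\pi=\pi_0$ and $f$ depends only on one of the first $k$ coordinates.*

*Proof.* Define an operator $K$ on the complex functions on $\mathcal C$ by
$$K\varphi(c)=\mathbb E\big[1_F(e)\,\varphi(c+\pi(e))\big].$$
Fix a non-trivial additive character $\chi$ of $\mathbb F_q$. If $\psi$ is a character of $\mathcal C$, then $\psi(\pi(y))=\chi(u\cdot y)$ for some $u\in\mathbb F_q^n$. When $\psi$ is non-trivial, $u\notin\mathcal C^\perp$, because $\pi$ fixes $\mathcal C$.

On the event $e\in F$, the non-zero values of $u\cdot e$ are equally likely, by invariance under scalars. Hence $\psi$ is an eigenfunction of $K$ with real eigenvalue
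$$\lambda(u)=\mathbb E[1_F(e)\chi(u\cdot e)]=\Pr[e\in F]-\frac qQN(u).$$
By Proposition 11, the non-trivial characters have eigenvalue at most $\lambda_*=\Pr[e\in F]-(q/Q)N_*$. The characters form an orthonormal basis, and $\sum_a\operatorname{Var}1_{f=a}=\delta_0(f)$. Therefore
$$\Pr[e\in F,\ f(\hat X)=f(X)]=\sum_a\langle1_{f=a},K1_{f=a}\rangle\le\Pr[e\in F]\,(1-\delta_0(f))+\lambda_*\delta_0(f),$$
which is (6). If $\pi=\pi_0$ and $f$ depends only on $c_i$ with $i\le k$, then only the characters $\chi(\alpha c_i)$ occur. For these $u=\alpha\mathbf 1_i$, so equality holds. ∎

We can now state the main result.

**Theorem 13.** *Let $\mathcal C$ be a linear $[n,k]$ MDS code over $\mathbb F_q$ with $2\le k<n$. Suppose that it is used with equiprobable messages on a $q$-ary symmetric channel with $0<\varepsilon<1-1/q$, and with decoding radius $t\le(n-k)/2$.*

1. *For every encoder, every projection and every information symbol or bit, each of $P_{\rm FN}$, $P_{\rm WC}$ and $P_{\rm PED}$ is at least its value in the systematic scheme. In particular, that scheme has the least iSER and, if $q=2^b$, the least iBER.*
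2. *If $k\ge3$ and $q\ge3$, an encoder that attains the least iSER is systematic on some information set, up to a permutation of $\mathbb F_q$ in each message position.*

*Proof.* The first part follows from Theorem 6 and Proposition 12. If an encoder attains the least iSER, each of its information symbols attains the least value of $P_{\rm FN}$. By Theorem 6, (2) is then an equality at $j=1$, and Proposition 4 applies. The $k$ coordinates obtained are distinct because the encoder is a bijection. ∎

Outside the smallest parameters, it does not help to process the projected word by a rule other than $E^{-1}$. In particular, the next result covers every rule that estimates the information in an uncorrected word from $k$ fixed received symbols.

**Proposition 14.** *Let $k\ge3$ and $q\ge4$. Let $f$ be balanced, $\pi$ a projection, and $g$ any map from $\mathcal C$ to the values of $f$. Then*
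$$\Pr[e\in F,\ g(\pi(Y))\ne f(X)]\ge\frac qQ\,N_*\,\delta_0(f).$$

*Proof.* We first show that $\lambda(u)\ge-\lambda_*$ for $u\notin\mathcal C^\perp$. It suffices to check, for every $j$, that
$$N_j(u)+N_j(\mathbf 1_i)\le\frac{2Q}q\Pr\big[e\in F\ \big|\ |T|=j\big].$$
For $j<k$, case a) above bounds the left side by
$$\phi\Big(\frac Qq\theta_j+1-\theta_j+\frac{Qm}{qn}\Big)\le\phi\Big(\frac{2Qm}{qn}+\frac jn\Big)\le\frac{2Q}q\phi .$$
For $j\ge k$, the left side is at most $(1+m/n)(1-D_m/q^m)$. By Lemma 18 we have $m\le r\le Q$, so $m/n\le Q/(Q+3)\le(Q-1)/q$, as required.

Thus $K$ has norm at most $\lambda_*$ on the functions of mean zero. If $f$ has $\nu$ values, the Cauchy–Schwarz inequality gives
$$\sum_a\langle1_{f=a},K1_{g=a}\rangle\le\frac{\Pr[e\in F]}\nu+\lambda_*\sqrt{\delta_0(f)\delta_0(g)}.$$
Since $\delta_0(g)\le1-1/\nu=\delta_0(f)$, the result follows. ∎

*Remark 15.* Both restrictions on $k$ in Theorem 13 are needed. For the binary $[5,1]$ code with $t=1$ and $u=(1,1,1,1,1)$,
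$$N(u)=10\varepsilon^3(1-\varepsilon)^2<4\varepsilon^2(1-\varepsilon)^3+6\varepsilon^3(1-\varepsilon)^2=N_*.$$
So the projection $y\mapsto(u\cdot y)u$ improves on $\pi_0$. The ternary $[4,2]$ MDS code is perfect and its codewords are equidistant. Hence, for $t=1$, all its encoders have the same iSER.

## V. Arbitrary decoders

We now allow the receiver to use any function of $Y$. The counts of Section II still apply on the event that the channel keeps fewer than $k$ symbols.

**Lemma 16.** *Let $\varphi:\mathcal C\to\mathbb R$ and $j\le k-1$. Conditionally on $|T|=j$,*
$$\operatorname{Var}\mathbb E[\varphi(X)\mid Y]\le(j/n)^2\operatorname{Var}\varphi.$$

*Proof.* We may assume that $\mathbb E\varphi=0$. The word $Y$ is uniform in $\mathbb F_q^n$ and independent of $T$. Hence $\mathbb E[\varphi(X)\mid Y]$ is the average of $\varphi_S(Y_S)$ over the $j$-sets $S$. Conditioning on $Y_{S\cap S'}$ shows that
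$$\mathbb E[\varphi_S(Y_S)\varphi_{S'}(Y_{S'})]=\|\varphi_{S\cap S'}\|^2.$$
Choose $S$ and $S'$ independently and uniformly. Given its size $i$, the set $S\cap S'$ is uniform. So the right side has average $\operatorname{Var}\varphi-\sigma_i(\varphi)\le(i/n)\operatorname{Var}\varphi$, by Lemma 1. Finally, the mean of $i$ is $j^2/n$. ∎

**Theorem 17.** *Let $B$ be a binomial variable with parameters $n-1$ and $\rho$.*

1. *For every encoder of $\mathcal C$ and every decoder, each information symbol has error probability at least $\varepsilon\Pr[B\le k-1]$.*
2. *Suppose that $n\Pr[B\ge k]\le\Pr[B\ge1]$. When each symbol is decoded optimally, the least iSER among the linear encoders of $\mathcal C$ is attained by one that is systematic on some information set.*

*Proof.* For the first part we use the maximal correlation argument of Witsenhausen [14]. Let $g(Y)\in\mathbb F_q$ be an estimate of the information symbol $f$, and condition on $|T|=j<k$. By Lemma 16 and the Cauchy–Schwarz inequality,
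$$\Pr[g(Y)=f(X)]-\frac1q=\sum_a\operatorname{Cov}\big(1_{f(X)=a},1_{g(Y)=a}\big)\le\frac jn\cdot\frac Qq.$$
So the unconditional error probability is at least
$$\frac Qq\sum_{j<k}\binom nj\rho^j(1-\rho)^{n-j}\,\frac{n-j}n=\varepsilon\Pr[B\le k-1].$$

For the second part, let $\ell$ be a linear form on $\mathcal C$ that is not a multiple of a coordinate. Then $\theta_0(\ell)=\theta_1(\ell)=1$, and Proposition 2 gives $\theta_j(\ell)\ge(n-j)/(n-1)$ for $1\le j<k$. Given a set $T$ that hides $\ell$, the value $\ell(X)$ is uniform and independent of $Y$. Hence any estimate of $\ell(X)$ is wrong with probability at least
$$\varepsilon\Big(\Pr[B=0]+\frac n{n-1}\Pr[1\le B<k]\Big)=\varepsilon\Big(1+\frac{\Pr[B\ge1]-n\Pr[B\ge k]}{n-1}\Big)\ge\varepsilon.$$
On the other hand, a coordinate can be estimated with error probability $\varepsilon$ by reading it from $Y$. Given a linear encoder, replace each information symbol that is not a multiple of a coordinate by an unused coordinate, and rescale the others. The result is systematic, and its optimal iSER is no larger. ∎

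For $\rho<k/n$, Hoeffding's inequality gives $\Pr[B\ge k]\le\exp(-2n(k/n-\rho)^2)$. In this range, no encoder and decoder of $\mathcal C$ can lower the uncoded error rate $\varepsilon$ by more than that fraction. Related limits on graceful degradation, for the binary erasure channel, appear in [15]. The same estimate shows that the hypothesis of the second part holds whenever
$$\frac1n\le\rho\le\frac kn-\sqrt{\frac{\ln(2n)}{2n}}.$$

## Appendix A. Some facts on MDS codes

**Lemma 18.** *Let $\mathcal C$ be a linear $[n,k]$ MDS code over $\mathbb F_q$, and let $r=n-k$.*

1. *Any $k$ coordinates form an information set, and the restriction of $\mathcal C$ to $k$ or more coordinates is MDS.*
2. *The weight distribution depends only on $n$, $k$ and $q$. There are $\binom nd(q-1)$ words of weight $d=r+1$.*
3. *If $k\ge2$, then $r\le q-1$. If $r\ge2$, then $k\le q-1$.*
4. *If $q$ is odd and $k\ge3$, then $r\le q-2$.*

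*Proof.* See [16, Chapter 11]. ∎

## Appendix B. Proof of Lemma 10

By Lemma 18, $2\le k\le Q$ and $r\le Q$. Let $y_m=D_m-V_m(t)$, the number of words of $W_M$ decoded to a non-zero codeword, and let $\Delta=\binom{m-1}tQ^t$. Since $V_{m-1}(t)=\Delta+V$ and $V_m(t)=\Delta+qV$, inequality (5) is equivalent to
$$\frac nj\Delta+QV+\frac mj\,y_{m-1}+y_m\le Qq^{m-1}.\tag{7}$$
We distinguish four cases.

*a) $m=t+1$.* Here $\Delta=Q^t$, $V=q^t-Q^t$ and $y_{m-1}=0$. Moreover $j=k+r-t-1\ge m$, so $n/j\le2$. It suffices to prove that
$$2Q^t+y_m\le Q^{t+1}.$$
The code $\mathcal C_T$ has minimum distance $r-t$. If $r>2t$, then $y_m=0$ by (4), and we are done.

If $r=2t$, then $t\ge2$, $Q\ge4$ and
$$\frac{y_m}{Q^{t+1}}=\binom{k+t-1}tQ^{-t}=\prod_{i=1}^t\frac{k+i-1}{iQ}\le\frac{k(k+1)}{2Q^2}.$$
For $Q\ge5$, we conclude from $2/Q+(Q+1)/(2Q)\le1$. For $Q=4$ we have $r=4$, so $k=2$ by Lemma 18, and $2/4+3/16<1$.

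*b) $t=1$ and $m\ge3$.* Here $V=1$, and $D_{m-1}=1+(m-1)Q$ by (4). Distinct words of $W_M$ have distinct syndromes, so $D_m\le1+nQ$. Since $j\ge2$, $m\le Q$ and $n\le2Q$, the left side of (5) is at most
$$Q\Big(\frac{m(m-1)}2+n\Big)\le Q\Big(\frac{Q^2}2+2Q\Big)\le Qq^2.$$

*c) $t=2$ and $m=r=4$.* Now $j=k$, $V=1+3Q$, $D_3=V_3(2)+\binom{k+1}2Q$ and $D_4=V_n(2)$. After division by $Q$, (5) becomes
$$\frac{12Q}k+3(k+1)+\binom{k+4}2Q\le q^3.$$
At $k=2$ this reads $21Q+9\le(Q+1)^3$, which holds for $Q\ge4$. That settles $Q=4$, where $k=2$ by Lemma 18. At $k=Q$ it reads $Q^2+12Q+28\le Q^3$, which holds for $Q\ge5$. The left side is convex in $k$, so the intermediate values follow.

*d) $t\ge2$, $r\ge5$ and $m\ge t+2$.* Since $q$ is a prime power, $q\ge7$. Put
$$\kappa=\frac n{kQ}\le\frac1Q+\frac1k\le\frac23,\qquad\eta=\binom ntq^{t-r}.$$

We claim that $y_m\le\eta q^m$. A word counted by $y_m$ differs from a non-zero codeword only inside some $t$-set $S$, and then $|M\cup S|>r$. The columns of a parity-check matrix indexed by $M$ and by $S$ span spaces of dimensions $m$ and $t$, whose sum is $\mathbb F_q^r$. The syndrome of the word lies in their intersection, which has $q^{m+t-r}$ elements, and it determines the word. Summing over $S$ proves the claim. Likewise, $y_{m-1}\le\eta q^{m-1}$.

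Let $\beta=V_{m-1}(t)/q^{m-1}$ and $\tau=V/q^{m-1}$. Among the first $t+1$ entries of a word of length $m-1$, there is a zero if its weight is at most $t$. There are two zeros if its weight is at most $t-1$. As $2t\le Q$,
$$\beta\le\frac{t+1}q\le\frac47,\qquad\tau\le\binom{t+1}2q^{-2}\le\frac18.$$
Using $j\ge k$, the left side of (7), divided by $Qq^{m-1}$, is at most
$$\kappa\beta+(1-\kappa)\tau+(1+\kappa)\eta\le\frac18+\Phi,\qquad\text{where }\ \Phi=\frac\kappa2+(1+\kappa)\eta .$$

It remains to show that $\Phi\le7/8$. This holds whenever $\eta\le3/10$, since then $\Phi\le5/6$. From $n<2q$ we get $\eta\le(2^t/t!)\,q^{2t-r}$. Thus $\eta\le2/7$ if $r>2t$, and $\eta\le4/15$ if $t\ge5$. If $t=4$ and $r=8$, then $q\ge9$ and
$$\eta\le\binom{q+7}4q^{-4}\le\frac{1820}{6561}<\frac3{10}.$$

Only $t=3$, $r=6$ is left. For $k=2$ we have $\eta=56/q^3<3/10$. This settles $q=7$, where $k=2$ by Lemma 18. For $q\ge8$, the expression $\Phi$ is a polynomial in $k$ and $1/k$ with non-negative coefficients, so it is convex in $k$. It is therefore enough to check $k=Q$. There $\kappa\le2/7$ and $\eta=\binom{q+5}3q^{-3}\le286/512$, whence
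$$\Phi\le\frac17+\frac97\cdot\frac{286}{512}<\frac78.$$
This completes the proof. ∎
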